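# Linear Copositive Programming: Explicit Descriptions of Facial Reduction Cones and Sharp Bounds on Their Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova and Tchemisova compared three strong duals of a linear copositive problem of order $p$. One is a completely positive problem. The other two are posed over facial reduction cones, for which no explicit description was given. We describe these cones exactly by completely positive systems of polynomial size and determine how far the blocks of such systems can be reduced. Suppose that the cone of any of the three duals, with $m$ levels, is described by semidefinite blocks of arbitrary orders and completely positive blocks of order at most $p+1$. Then the block orders $q_j$ satisfy $\sum_j(q_j-p)_+\ge mp$, and this bound is attained. An example shows that the restriction on the completely positive blocks cannot be dropped. For arbitrary semialgebraic convex cones used as blocks, we prove a corresponding bound on dimensions, which is attained for the two facial reduction duals.

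**Keywords.** Copositive programming; Strong duality; Facial reduction cone; Conic lift.

**2020 Mathematics Subject Classification.** 90C25, 90C46, 90C22.

## 1. Introduction

A linear copositive problem minimizes a linear function over an affine section of the cone $\mathcal{COP}^p$ of copositive $p\times p$ matrices. Such problems and their completely positive duals model many nonconvex quadratic problems exactly [1]. When the Slater condition fails, the Lagrange dual may have a gap. One then looks for a *strong* dual, which has the primal optimal value and attains it.

The general tool is the facial reduction of Borwein and Wolkowicz [2]. For semidefinite problems, Ramana [3] found an explicit strong dual with one block of order $2p$ at each level. Its connection with facial reduction was explained in [4] and extended to nice cones by Pataki [5]. Liu and Pataki [6] collected all facial reduction sequences of length $k$ for a cone $K$ into a convex cone $\mathrm{FR}_k(K)$ and used it to write a strong dual for any conic problem. For the semidefinite cone, [5, Proposition 1 and Theorem 3] describe these sequences by linear matrix inequalities. That argument needs a nice cone, and $\mathcal{COP}^p$ is not nice.

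For copositive problems, Kostyukova and Tchemisova [7, 8] constructed a strong dual (**EDP**) with completely positive blocks of order $2p$. In [9] they compared it with two further duals:

- (**DP**), which uses $m$ copies of $\mathrm{FR}_2(\mathcal{COP}^p)$;
- (**FDP**), which uses the single cone $\mathrm{FR}_{m+1}(\mathcal{COP}^p)$.

At the end of [9, Section 5], they single out (**EDP**) as a completely positive problem and note that the cone of (**FDP**) is large and not explicitly described. This raises two questions. Can the cones of (**DP**) and (**FDP**) be described explicitly? How small can the blocks of a description be?

In this paper, we prove the following, where $p^*=p(p+1)/2$.

1. The cone $\mathrm{FR}_{m+1}(\mathcal{COP}^p)$ has an explicit description with $O(mp^3)$ completely positive blocks of order $p$ and $mp$ of order $p+1$. The latter may be replaced by $m$ blocks of order $2p$ (Theorem 3.3).
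2. Any description of one of the three cones by semialgebraic convex cones $K_j$ satisfies $\sum_j(\dim K_j-p^*)_+\ge mp^*$ (Theorem 4.4).
3. If each block is semidefinite, or completely positive of order at most $p+1$, then the orders satisfy the sharp inequality $\sum_j(q_j-p)_+\ge mp$ (Theorem 5.2).

Both lower bounds also hold for the facial reduction cones of the semidefinite cone, so Ramana's blocks of order $2p$ are optimal there in the sense of item 3. The bounds concern exact descriptions of the cones. They do not apply to every problem that merely has the same optimal value (Remark 6.3).

Our descriptions are lifts in the sense of [10]. The closest lower bounds are those of Fawzi [11], Averkov [12] and Saunderson [13], who use neighborliness to bound the *largest* block in a lift of a closed cone. Here we bound a sum over all blocks, while any number of small blocks is free. The obstruction is also different, since it disappears when the cone is replaced by its closure. Studying a lift at generic points of semialgebraic families is an idea used by Scheiderer [14].

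Section 2 fixes the notation, and Section 3 gives the explicit description. The lower bounds are proved in Sections 4 and 5. Section 6 compares the three duals and examines the limits of the bounds, and Section 7 concludes.

## 2. Notations and Preliminary Results

Let $p\ge2$, $m\ge1$ and $[p]=\{1,\dots,p\}$. We write $e$ for the all-ones vector, $e_k$ for the unit vectors, and $T=\{t\in\mathbb R^p_+:e^\top t=1\}$. The space $S^p$ of symmetric matrices carries the product $A\bullet B=\operatorname{trace}(AB)$, and $\operatorname{sym}Z=(Z+Z^\top)/2$. Convex cones contain $0$ but need not be closed, and $\operatorname{cone}X$ is the set of finite nonnegative combinations of elements of $X$.

Besides the semidefinite cone $S^p_+$, we use the mutually dual cones
$$\mathcal{COP}^p=\{D\in S^p:t^\top Dt\ge0\ \ \forall t\in T\},\qquad \mathcal{CP}^p=\operatorname{cone}\{tt^\top:t\in T\}.$$
We write $A\le_{cp}B$ if $B-A\in\mathcal{CP}^p$. The first-order condition at a minimizer gives
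$$D\in\mathcal{COP}^p,\quad t\ge0,\quad t^\top Dt=0\quad\Longrightarrow\quad Dt\ge0.\tag{2.1}$$

The facial reduction cones are
$$\mathrm{FR}_k(K)=\{(Y_1,\dots,Y_k):Y_i\in(K\cap Y_1^\perp\cap\dots\cap Y_{i-1}^\perp)^*\ \ \forall i\in[k]\}.$$
Put $\mathcal F_m=\mathrm{FR}_{m+1}(\mathcal{COP}^p)$, $\mathcal D_m=(\mathcal F_1)^m$ and $\mathcal E_m=(\mathcal E_1)^m$, where
$$\mathcal E_1=\Big\{(U,W)\in S^p\times\mathbb R^{p\times p}:\begin{pmatrix}U&W\\W^\top&X\end{pmatrix}\in\mathcal{CP}^{2p}\text{ for some }X\Big\}.$$

Consider the problem of minimizing $c^\top x$ subject to $A_0+\sum_{s=1}^nx_sA_s\in\mathcal{COP}^p$. The three duals of [9] have the form
$$\max\ -Y_{m+1}\bullet A_0\quad\text{s.t.}\quad Y_{m+1}\bullet A_s=c_s\ \ (s\in[n]),\qquad Y_i\bullet A_s=0\ \ (i\in[m],\ 0\le s\le n).$$
In (**FDP**), one requires $(Y_1,\dots,Y_{m+1})\in\mathcal F_m$. In (**DP**) and (**EDP**), one has $Y_i=U_i+W_{i-1}$ with $W_0=0$ and $U_{m+1}\in\mathcal{CP}^p$, and $(U_i,W_i)_{i\in[m]}$ lies in $\mathcal D_m$ or $\mathcal E_m$, respectively. If the primal is feasible with finite value, all three are strong duals for large $m$ [9].

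A *description* of a convex cone $\mathcal S$ is a representation
$$\mathcal S=\{\pi(z):z\in\mathcal Z,\ B_j(z)\in K_j\ \ \forall j\in[N]\},\tag{2.2}$$
where $\mathcal Z$ is a finite-dimensional space, $\pi$ and $B_j$ are linear, and the *blocks* $K_j$ are convex cones in Euclidean spaces. Linear equations are absorbed into $\mathcal Z$. A point $z$ that satisfies the constraints is *feasible*. Affine maps would change none of our bounds, because homogenization adds only a block $\mathbb R_+$.

A small example shows the difficulty. For $t\in T$, the pair $(tt^\top,-\alpha tt^\top)$ belongs to $\mathcal F_1$ for every $\alpha\ge0$, whereas $(0,-tt^\top)$ does not. A description must therefore allow unlimited growth in a direction that is itself forbidden. By contrast, the closure of $\mathcal F_m$ is simply $\mathcal{CP}^p\times(S^p)^m$.

## 3. An Explicit Description of the Facial Reduction Cones

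Let $\mathcal N=(\mathcal{CP}^p)^{p+1}$. For $\mathbf H=(H_0,\dots,H_p)\in\mathcal N$, put
$$\Sigma(\mathbf H)=\sum_{k=1}^pH_k,\qquad \Gamma(\mathbf H)=H_0+\sum_{k=1}^p\operatorname{sym}(H_kee_k^\top).$$
Suppose that $D\in\mathcal{COP}^p$ and $D\bullet\Sigma(\mathbf H)=0$. By (2.1), the matrices $H_kD$, $k\in[p]$, are entrywise nonnegative. Hence
$$D\bullet\Gamma(\mathbf H)\ge0,\ \text{ with equality iff }\ D\bullet H_0=0\text{ and }H_kDe_k=0\ \ \forall k\in[p].\tag{3.1}$$
We say that a copositive $D$ *annihilates* $\mathbf H$ if $D\bullet\Sigma(\mathbf H)=D\bullet\Gamma(\mathbf H)=0$. By (3.1), $D$ annihilates a sum of tuples if and only if it annihilates each of them. So if $D$ annihilates $\mathbf B$, then it is orthogonal to the set
$$\Delta(\mathbf B)=\{\Gamma(\mathbf B')-\Gamma(\mathbf B''):\mathbf B',\mathbf B''\in\mathcal N,\ \mathbf B'+\mathbf B''=\mathbf B\}.$$

Let $\ell=p^*+1$. A *chain in* a set $\mathcal L\subset S^p$ is a sequence $\mathbf C^1,\dots,\mathbf C^\ell\in\mathcal N$ such that
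$$\Sigma(\mathbf C^1)=0,\qquad\Sigma(\mathbf C^{s+1})\le_{cp}C_0^s\ \ (s<\ell),\qquad\Gamma(\mathbf C^s)\in\mathcal L\ \ (s\le\ell).$$
Its *output* is $C_0^\ell$. By (3.1) and induction, the output is orthogonal to $\mathcal{COP}^p\cap\mathcal L^\perp$.

The first lemma is a variant of the regularization by immobile indices in [7, 8, 9]. We include a proof for completeness.

**Lemma 3.1.** *Let $\mathcal L\subset S^p$ be a subspace and $Y\in(\mathcal{COP}^p\cap\mathcal L^\perp)^*$. Then there exist a chain in $\mathcal L$, with output $U$, and a tuple $\mathbf H\in\mathcal N$ such that $\Sigma(\mathbf H)\le_{cp}U$ and $Y-\Gamma(\mathbf H)\in\mathcal L$.*

*Proof.* Put $F=\mathcal{COP}^p\cap\mathcal L^\perp$. For finite $V\subset T$, let
$$\mathcal C(V)=\operatorname{cone}\{tt^\top:t\in V\},\qquad \mathcal P(V)=\{D\in\mathcal L^\perp:Dt\ge0\ \ \forall t\in V\}.$$
By the Farkas lemma,
$$\mathcal P(V)^*=\mathcal L+\{\Gamma(\mathbf H):H_0=0,\ H_1,\dots,H_p\in\mathcal C(V)\}.\tag{3.2}$$
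Let $\Omega(V)$ be the compact set of points of $T$ whose support does not contain the support of any point of $V$. By repeatedly subtracting multiples of points of $V$, we can write any $x\ge0$ as $y+w$, where $w\in\operatorname{cone}V$ and $y$ is zero or a positive multiple of a point of $\Omega(V)$. For $D\in\mathcal P(V)$, we then have $x^\top Dx\ge y^\top Dy$. Thus $D\in\mathcal P(V)$ is copositive whenever its form is nonnegative on $\Omega(V)$.

Start from $V_0=\emptyset$. Suppose that no matrix in $\mathcal P(V_i)$ has a form that is positive on $\Omega(V_i)$. By separation, $-\mathcal P(V_i)^*$ contains a convex combination, with positive weights, of matrices $tt^\top$ with $t\in\Omega(V_i)$. Add these points $t$ to $V_i$ to obtain $V_{i+1}$. By (2.1) and induction, $F\subset\mathcal P(V_i)$ for all $i$.

Each step adds a new support, so the process stops at some set $V$. Then $F$ is the intersection of $\mathcal P(V)$ with the cone of forms nonnegative on $\Omega(V)$, and $\mathcal P(V)$ meets the interior of that cone. Hence $F^*\subset\mathcal P(V)^*+\mathcal{CP}^p$. By (3.2), there is $\mathbf H\in\mathcal N$ with $Y-\Gamma(\mathbf H)\in\mathcal L$ and $\Sigma(\mathbf H)\in\mathcal C(V)$.

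It remains to reach $V$ in $\ell$ steps. Put $V^0=\emptyset$ and
$$\mathcal Q^s=\mathcal P(V^s)\cap\mathcal C(V)^*,\qquad V^{s+1}=\{t\in V:tt^\top\perp\mathcal Q^s\}.$$
The sets $V^s$ increase, the cones $\mathcal Q^s$ decrease, and $V^{s+1}$ depends only on $\operatorname{span}\mathcal Q^s$. Counting dimensions gives $V^{\ell+1}=V^\ell$. If $V_i\subset V^\ell$, then the combination that defines $V_{i+1}$ is nonpositive on $\mathcal Q^\ell$, while each of its terms is nonnegative there. So $V_{i+1}\subset V^{\ell+1}=V^\ell$. It follows that $V^\ell=V$.

For $s\in[\ell]$, the matrix $-\sum_{t\in V^s}tt^\top$ lies in $(\mathcal Q^{s-1})^*=\mathcal P(V^{s-1})^*+\mathcal C(V)$. By (3.2), there is $\mathbf C^s\in\mathcal N$ with
$$\Gamma(\mathbf C^s)\in\mathcal L,\qquad\sum_{t\in V^s}tt^\top\le_{cp}C_0^s,\qquad\Sigma(\mathbf C^s)\in\mathcal C(V^{s-1}).$$
Multiplying $\mathbf C^\ell,\dots,\mathbf C^1$, in this order, by sufficiently large numbers gives the required chain. □

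In Lemma 3.1 the subspace is fixed. In $\mathcal F_m$ it is spanned by the variables $Y_1,\dots,Y_{i-1}$, so membership in it involves products of variables. The next construction removes these products.

Call a convex cone $\mathcal R\subset S^p\times\mathbb R^{p\times p}$ an *amplifier* if it has two properties:

- **(R1)** if $(Q,Z)\in\mathcal R$, $D\in\mathcal{COP}^p$ and $QD=0$, then $D\bullet\operatorname{sym}Z\le0$;
- **(R2)** $(tt^\top,t\lambda^\top)\in\mathcal R$ for all $\lambda\ge0$ and all $t\in T$ with $t>0$.

For example, split the columns of $Z$ into groups $Z_1,\dots,Z_g$ of sizes $n_1+\dots+n_g=p$. The conditions
$$\begin{pmatrix}Q&Z_s\\Z_s^\top&X_s\end{pmatrix}\in\mathcal{CP}^{p+n_s}\ \text{ for some }X_s,\qquad s\in[g],\tag{3.3}$$
define an amplifier, and so do the same conditions with semidefinite blocks. Another amplifier is given by $(Q,-\operatorname{sym}Z)\in\mathcal F_1$, since a positive zero of a copositive form lies in its kernel.

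Fix an amplifier $\mathcal R$. For $\mathbf H\in\mathcal N$, let $\operatorname{Amp}(\mathbf H)$ be the set of matrices $\operatorname{sym}\big(Z+\sum_{k,l\in[p]}z_{kl}e_k^\top\big)$ obtained from the solutions of
$$\begin{gathered}\mathbf M\in\mathcal N,\qquad\Sigma(\mathbf M)=\Gamma(\mathbf M)=H_0+\Sigma(\mathbf H),\\ Q\in\mathcal{CP}^p,\qquad(Q,Z)\in\mathcal R,\qquad Q+\sum_{l}N_{kl}\le_{cp}H_k+M_k\quad(k\in[p]),\\ \begin{pmatrix}N_{kl}&z_{kl}\\z_{kl}^\top&s_{kl}\end{pmatrix}\in\mathcal{CP}^{p+1}\text{ with zero }l\text{-th row}\quad(k,l\in[p]).\end{gathered}\tag{3.4}$$
Because of the zero row, each condition in the last line is a block of order $p$.

**Lemma 3.2.** *If $D\in\mathcal{COP}^p$ annihilates $\mathbf H$, then $D\bullet A\le0$ for all $A\in\operatorname{Amp}(\mathbf H)$. Moreover, $\alpha\Gamma(\mathbf H)\in\operatorname{Amp}(\mathbf H)$ for all $\mathbf H\in\mathcal N$ and $\alpha\ge0$.*

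*Proof.* If $D$ annihilates $\mathbf H$, then it annihilates $\mathbf M$, so $(H_k+M_k)De_k=0$ by (3.1). Completely positive matrices are semidefinite, hence $QDe_k=0$ and $N_{kl}De_k=0$ for all $k,l$. Thus $QD=0$ and $z_{kl}^\top De_k=0$, and (R1) gives the first statement.

Solutions of (3.4) can be added and scaled. For the second statement, we may therefore assume that $\mathbf H$ has a single nonzero component $tt^\top$ with $t\in T$. Then $\alpha\Gamma(\mathbf H)=\operatorname{sym}(t\lambda^\top)$, where $\lambda=\alpha t$ if that component is $H_0$, and $\lambda=\alpha e_k$ if it is $H_k$.

Take $\mathbf M=(0,t_1tt^\top,\dots,t_ptt^\top)$. Then $H_k+M_k=\gamma_ktt^\top$, where $\gamma_k\ge t_k$, and $\gamma_k>0$ whenever $\lambda_k>0$.

- If $t>0$, take $Q=(\min_k\gamma_k)tt^\top$ and $Z=t\lambda^\top$.
- Otherwise fix $l$ with $t_l=0$. For each $k$ with $\gamma_k>0$, take $N_{kl}=\gamma_ktt^\top$, $z_{kl}=\lambda_kt$ and $s_{kl}=\lambda_k^2/\gamma_k$.

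In both cases, set the remaining variables to zero. □

**Theorem 3.3 (Explicit description).** *A sequence $(Y_1,\dots,Y_{m+1})$ belongs to $\mathcal F_m$ if and only if there exist $\mathbf H^1,\dots,\mathbf H^{m+1},\mathbf G^1,\dots,\mathbf G^m\in\mathcal N$ and matrices $U_i$ such that, with $\mathbf B^i=\sum_{l<i}\mathbf G^l$,*

(a) *$U_i$ is the output of a chain in $\Delta(\mathbf B^i)$, for $i\in[m+1]$;*

(b) *$\Sigma(\mathbf H^i)\le_{cp}U_i$ and $Y_i-\Gamma(\mathbf H^i)\in\Delta(\mathbf B^i)$, for $i\in[m+1]$;*

(c) *$\Sigma(\mathbf G^i)\le_{cp}U_i$ and $\Gamma(\mathbf G^i)\in\operatorname{Amp}(\mathbf H^i)$, for $i\in[m]$.*

*This is a description with $m$ copies of $\mathcal R$ and $O(mp^3)$ copies of $\mathcal{CP}^p$.*

*Proof.* Assume (a)–(c), and put $F_i=\mathcal{COP}^p\cap Y_1^\perp\cap\dots\cap Y_{i-1}^\perp$. We show by induction that every $D\in F_i$ annihilates $\mathbf B^i$ and satisfies $D\bullet Y_i\ge0$. Note that $\mathbf B^1=0$.

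If $D\in F_i$ annihilates $\mathbf B^i$, then $D\bullet U_i=0$ by (a). So $D\bullet Y_i=D\bullet\Gamma(\mathbf H^i)\ge0$ by (b) and (3.1). If $i\le m$ and $D\in F_{i+1}$, then $D$ annihilates $\mathbf H^i$. Condition (c) and Lemma 3.2 give $D\bullet\Sigma(\mathbf G^i)=0$ and $D\bullet\Gamma(\mathbf G^i)\le0$. By (3.1), $D$ annihilates $\mathbf G^i$, and hence $\mathbf B^{i+1}$.

Conversely, let $(Y_1,\dots,Y_{m+1})\in\mathcal F_m$ and $\mathcal L_i=\operatorname{span}\{Y_l:l<i\}$. Lemma 3.1, applied to $\mathcal L_i$ and $Y_i$, gives a chain and a tuple $\mathbf H^i$. By induction, $\mathcal L_i=\operatorname{span}\{\Gamma(\mathbf H^l):l<i\}$.

For numbers $\alpha_1\ge\dots\ge\alpha_{m+1}=1$, multiply the $i$-th chain by $\alpha_i$ and put $\mathbf G^i=\alpha_i\mathbf H^i$. Then (c) holds by Lemma 3.2, and so does the inequality in (b). It remains to place finitely many elements of $\mathcal L_i$, which depend only on $\alpha_i$, in $\Delta(\mathbf B^i)$. For $i=1$ these elements are zero. For $i>1$, the set $\Delta(\mathbf B^i)$ contains every sum $\sum_{l<i}\beta_l\Gamma(\mathbf H^l)$ with $|\beta_l|\le\alpha_{i-1}$. It suffices to choose $\alpha_m,\dots,\alpha_1$ large enough, in this order.

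Finally, each level contains $O(p^2)$ tuples and memberships in $\Delta(\mathbf B^i)$, and each of these uses $O(p)$ blocks. System (3.4) adds $O(p^2)$ blocks and one amplifier. □

## 4. A Lower Bound for Arbitrary Semialgebraic Blocks

In Sections 4 and 5, $\mathcal S$ is one of the cones $\mathcal D_m$, $\mathcal E_m$, $\mathcal F_m$, $\mathrm{FR}_{m+1}(S^p_+)$, and (2.2) is a description of it with semialgebraic blocks. We use three standard facts [15]:

- sets defined by first-order formulas in semialgebraic data are semialgebraic;
- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a semialgebraic map on a nonempty open set is analytic on some ball, so an integer-valued one is constant on some ball.

For each level $i\in[m]$, define a subspace $\mathcal Z_i\subset\mathcal Z$ and linear maps $P_i,Q_i:\mathcal Z\to S^p$ through the components of $\pi(z)$.

- For the two facial reduction cones, $\mathcal Z_i$ is given by $Y_1=\dots=Y_{i-1}=0$, and $P_i=Y_i$, $Q_i=-Y_{i+1}$.
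- For $\mathcal D_m$ and $\mathcal E_m$, $\mathcal Z_i$ is given by the vanishing of the first $i-1$ pairs, and $P_i=U_i$. We take $Q_i=-W_i$ for $\mathcal D_m$ and $Q_i=\operatorname{sym}W_i$ for $\mathcal E_m$.

For feasible $z\in\mathcal Z_i$ and $a\in\mathbb R^p$, we have
$$a^\top P_i(z)a=0\quad\Longrightarrow\quad a^\top Q_i(z)a\le0.\tag{4.1}$$
For $\mathcal E_m$ this holds because the defining block is semidefinite. In the other cases, test the definition of the cone with $aa^\top$.

For $t\in T$, put
$$\Phi_i(t)=\{z\in\mathcal Z_i\text{ feasible}:P_i(z)=tt^\top,\ Q_i(z)=\alpha tt^\top\text{ for some }\alpha\ge0\}.$$
Every value $\alpha\ge0$ is taken at some $z_\alpha\in\Phi_i(t)$. If $i<m$ and $z'\in\Phi_{i+1}(t)$, then $P_i(z')=0$ and $Q_i(z')\in\{0,-tt^\top\}$, so $z_\alpha+\alpha z'\in\Phi_i(t)$. Letting $\alpha\to\infty$, we obtain:
$$\text{a linear functional bounded on }\Phi_i(t)\text{ vanishes on }\Phi_{i+1}(t).\tag{4.2}$$

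Let $\Lambda_i(t)\subset\mathcal Z_i$ be the common kernel of the linear functionals bounded on $\Phi_i(t)$. It is contained in $\operatorname{span}\Phi_i(t)$. Choose a relatively open ball $\mathcal O\subset T$ of dimension $p-1$ such that, for every $i$:

- the spaces $\operatorname{span}\Phi_i(t)$ and $\Lambda_i(t)$ have bases analytic in $t\in\mathcal O$;
- the set of $j$ for which $B_j$ vanishes on $\Phi_i(t)$ does not depend on $t\in\mathcal O$.

Fix a level and omit its index from $P,Q,\Phi,\Lambda$. For a linear functional $f$ on $\mathcal Z_i$, let $\hat f(t)$ and $\check f(t)$ be the vectors of its values on the two bases, respectively. They are linear in $f$ and analytic in $t$. We have $\hat f(t)=0$ exactly when $f$ vanishes on $\Phi(t)$, and $\check f(t)=0$ exactly when $f$ is bounded on $\Phi(t)$. Call $f$ *null* if $\hat f\equiv0$ and *bounded* if $\check f\equiv0$.

Let $\mathcal A$ be the open set of $a\in\mathbb R^p$ for which $a^\top t$ changes sign on $\mathcal O$. Put
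$$\mathcal O_a=\{t\in\mathcal O:a^\top t=0\},\qquad\Phi=\bigcup_{t\in\mathcal O}\Phi(t),\qquad\Phi_a=\bigcup_{t\in\mathcal O_a}\Phi(t).$$
An *$a$-support* is a linear functional that is nonnegative on $\Phi$ and zero on $\Phi_a$. For instance, $a^\top Pa$ is a bounded $a$-support, and $a^\top Qa$ is an unbounded one.

**Lemma 4.1.** *Let $f_a$ be an $a$-support that depends analytically on $a$ in a ball $\mathcal A_0\subset\mathcal A$. If the $f_a$ are not null, then the maps $\hat f_a$ span a space of dimension at least $p^*$. If the $f_a$ are unbounded, the same holds for the maps $\check f_a$.*

*Proof.* Let $\psi(a,t)$ be a coordinate of $\hat f_a(t)$, respectively $\check f_a(t)$, that is not identically zero. Write $\partial_b$ for the derivative with respect to $a$ in direction $b$. For $z\in\Phi_a$, the function $a'\mapsto f_{a'}(z)$ attains its minimum $0$ at $a$. Hence $f_a$ and $\partial_bf_a$ vanish on $\Phi_a$, and
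$$\psi(a,t)=\partial_b\psi(a,t)=0\quad\text{whenever }a^\top t=0.\tag{4.3}$$
Since $\partial_e(a^\top t)=1$, the function $\psi$ is locally divisible by $(a^\top t)^2$. Near a suitable point $(a_0,t_0)$ with $a_0^\top t_0=0$, we thus have $\psi=(a^\top t)^\nu g$, where $\nu\ge2$, $g$ is analytic and $g(a_0,t_0)\ne0$.

The span of the functions $\psi(a,\cdot)$ is finite-dimensional, so it contains the derivatives
$$\partial_b^k\psi(a_0,t)=\frac{\nu!}{(\nu-k)!}(a_0^\top t)^{\nu-k}\big((b^\top t)^kg(a_0,t)+O(a_0^\top t)\big),\qquad k=0,1,2.$$
Different $k$ give different orders of vanishing along $\mathcal O_{a_0}$. For fixed $k$, the leading coefficients span $g(a_0,\cdot)$ times the space of forms of degree $k$ on $a_0^\perp$. The dimension is therefore at least $1+(p-1)+p(p-1)/2=p^*$. □

Below, $\langle G,B_j\rangle$ denotes the functional $z\mapsto\langle G,B_j(z)\rangle$.

**Lemma 4.2.** *Let $a\in\mathcal A$, and let $C_1,\dots,C_N$ be convex cones with the following properties.*

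**(C1)** *$B_j(\Phi_a)\subset C_j\subset K_j-B_j(\operatorname{cone}\Phi_a)$.*

**(C2)** *If $G\in C_j^*\setminus C_j^\perp$ and $\langle G,B_j\rangle$ vanishes on $\Phi_a$, then $\langle G',B_j\rangle$ is an unbounded $a$-support for some $G'\in G+C_j^\perp$.*

*Then there is an unbounded $a$-support of the form $\mu\,a^\top Pa+\sum_j\langle G_j^0,B_j\rangle$, with $\mu\in\mathbb R$ and $G_j^0\in C_j^\perp$.*

*Proof.* Let $\mathcal Z'=\{z\in\mathcal Z_i:a^\top P(z)a=0\}$. Suppose that $z\in\mathcal Z'$ and $B_j(z)\in C_j$ for all $j$. By (C1), adding a suitable element of $\operatorname{cone}\Phi_a$ makes $z$ feasible. This changes neither $a^\top Pa$ nor $a^\top Qa$, so $a^\top Q(z)a\le0$ by (4.1).

Thus the image of $\mathcal Z'$ under $(B_1,\dots,B_N,a^\top Qa)$ misses the relative interior of $C_1\times\dots\times C_N\times\mathbb R_+$. By separation [16, Theorem 11.2], there are $G_j\in C_j^*$, $\lambda\ge0$ and $\mu\in\mathbb R$ such that
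$$\lambda\,a^\top Qa+\sum_j\langle G_j,B_j\rangle=\mu\,a^\top Pa\quad\text{on }\mathcal Z_i,$$
where $\lambda>0$ or some $G_j\notin C_j^\perp$.

On $\Phi_a$, the terms on the left are nonnegative and sum to zero, so each of them vanishes. Replace every $G_j\notin C_j^\perp$ by the element given by (C2), and every other $G_j$ by $0$. The left side becomes a sum of $a$-supports, at least one of which is unbounded. This sum is an unbounded $a$-support of the required form. □

The last lemma adds up the contributions of the levels.

**Lemma 4.3.** *Let $\kappa>0$, and let $d_j(1)\ge r_j(1)\ge d_j(2)\ge\dots\ge d_j(m)\ge r_j(m)\ge0$ for each $j$. Suppose that*
$$\sum_{j:\ d_j(i)-r_j(i)\ge\kappa}(d_j(i)-\kappa)\ge\kappa\qquad\forall i\in[m].\tag{4.4}$$
*Then $\sum_j(d_j(1)-\kappa)_+\ge m\kappa$.*

*Proof.* The terms in (4.4) are nonnegative, so the inequalities remain true when each term is replaced by its minimum with $\kappa$. Let $j$ occur at the levels $i_1<\dots<i_n$. Then $d_j$ drops by at least $\kappa$ between consecutive occurrences. Hence its truncated terms sum to at most $(n-1)\kappa+d_j(i_n)-\kappa\le d_j(1)-\kappa$. Summing over $j$ finishes the proof. □

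**Theorem 4.4.** *Every description of $\mathcal D_m$, $\mathcal E_m$, $\mathcal F_m$ or $\mathrm{FR}_{m+1}(S^p_+)$ by semialgebraic convex cones $K_j$, closed or not, satisfies*
$$\sum_j(\dim K_j-p^*)_+\ge mp^*.$$

*Proof.* Fix a level. Let $\mathcal V_j$ be the space of all functionals $\langle G,B_j\rangle$. Let $d_j$ be its dimension modulo the null functionals, and $r_j$ its dimension modulo the bounded ones. Then $r_j\le d_j\le\dim K_j$.

Let $J$ be the set of $j$ for which $\mathcal V_j$ contains a bounded $a$-support that is not null. Restrict $a$ to a ball in $\mathcal A$ on which $J$ is constant. An analytic selection and Lemma 4.1 give $d_j-r_j\ge p^*$ for $j\in J$.

Put $C_j=\operatorname{span}B_j(\Phi_a)$ for $j\in J$, and $C_j=\operatorname{cone}B_j(\Phi)$ otherwise. Property (C1) is immediate. Property (C2) is vacuous for $j\in J$, and for $j\notin J$ it holds with $G'=G$ by the definition of $J$. For $j\notin J$, the elements of $C_j^\perp$ give null functionals.

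By Lemma 4.2, there are unbounded $a$-supports that lie in $\sum_{j\in J}\mathcal V_j$ modulo bounded functionals. Another selection and Lemma 4.1 give $\sum_{j\in J}r_j\ge p^*$. This proves (4.4) with $\kappa=p^*$. By (4.2), the numbers at consecutive levels satisfy $d_j(i+1)\le r_j(i)$, so Lemma 4.3 applies. □

## 5. A Sharp Bound for the Orders of the Blocks

Theorem 4.4 forces only $mp/2$ blocks of order $p+1$. To reach the exact value, we need a fact about analytic maps that vanish on hyperplanes.

**Lemma 5.1.** *Let $E$ be a finite-dimensional space of analytic maps from an open ball in $\mathbb R^d$, $d\ge1$, to a Euclidean space. Let $\mathcal H$ be a nonempty open family of affine hyperplanes that meet the ball, and let $E(H)$ consist of the maps in $E$ that vanish on $H$. If $k\in\{1,2\}$ and $\dim E(H)\ge k$ for all $H\in\mathcal H$, then $\dim E\ge kd+1$.*

*Proof.* A nonzero element of $E$ does not vanish on any open set. So any list of at least $\dim E$ points can be perturbed slightly, one point at a time, to make evaluation at these points injective on $E$.

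Let $k=1$ and $\dim E\le d$. Perturb in this way $d$ points that span a member of $\mathcal H$. The new points span some $H\in\mathcal H$ with $E(H)=0$, a contradiction.

For $k=2$, use induction on $d$. If $d=1$, choose a point $H\in\mathcal H$ at which some element of $E$ is nonzero. Then $\dim E\ge3$.

Let $d\ge2$, and suppose that $\dim E\le2d$. Take distinct $H,H'\in\mathcal H$ whose intersection meets the ball, and $d$ spanning points on each. After a small perturbation, evaluation at these $2d$ points is injective. Then $E(H)\cap E(H'')=0$ for all $H''$ near $H'$. So the restriction $E|_H$ satisfies the hypothesis with $k=2$ for the open family of hyperplanes $H\cap H''$ in $H$. By induction, $\dim E|_H\ge2d-1$. But $\dim E|_H=\dim E-\dim E(H)\le2d-2$. □

**Theorem 5.2.** *Consider a description of $\mathcal D_m$, $\mathcal E_m$, $\mathcal F_m$ or $\mathrm{FR}_{m+1}(S^p_+)$ in which each block is either $S^{q_j}_+$, with arbitrary $q_j$, or $\mathcal{CP}^{q_j}$, with $q_j\le p+1$. Then*
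$$\sum_j(q_j-p)_+\ge mp.$$

*Proof.* **Step 1: splitting by supports.** The cone $\mathcal{CP}^q$ is the sum, over the nonempty sets $I\subset[q]$, of the semialgebraic cones generated by the matrices $xx^\top$ with $x\ge0$ of support exactly $I$. Introduce a variable for each summand and regard the summand as a block of order $|I|$. Since $q\le p+1$, this leaves $\sum_j(q_j-p)_+$ unchanged.

Every block now lies in $S^{q_j}_+$ and has the property
$$B\in K_j\setminus\{0\},\ \ B'\in S^{q_j}_+\quad\Longrightarrow\quad B'+\beta B\in K_j\text{ for large }\beta.\tag{5.1}$$
This follows from the identity $xx^\top+\varepsilon^2yy^\top=\frac12\sum_\pm(x\pm\varepsilon y)(x\pm\varepsilon y)^\top$ with $x>0$ and small $\varepsilon$ (compare [17]). We apply the setting of Section 4 to the new description and fix a level.

**Step 2: an unbounded support.** Let $N_j=\{v:B_jv=0\text{ on }\Phi\}$. The vectors $v$ for which $v^\top B_jv$ is bounded form a subspace containing $N_j$. Write this subspace as an orthogonal sum $N_j\oplus E_j$, and let $R_j$ be its orthogonal complement. By the Cauchy–Schwarz inequality, $w^\top B_jv$ is bounded for $v,w\in N_j\oplus E_j$. Put
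$$n_j=\dim E_j,\quad r_j=\dim R_j,\quad d_j=n_j+r_j,\quad E_j(a)=\{v\in E_j:B_jv=0\text{ on }\Phi_a\}.$$
The map $v\mapsto\widehat{B_jv}$, taken componentwise, identifies $E_j$ with a space of analytic maps on $\mathcal O$. The subspace $E_j(a)$ corresponds to the maps that vanish on $\mathcal O_a$.

Let $\Pi_j$ be the orthogonal projector onto $(N_j+E_j(a))^\perp$, and let $C_j=\Pi_jS^{q_j}_+\Pi_j$. Clearly $B_j(\Phi_a)\subset C_j$. If $B_j$ vanishes on $\Phi$, then $C_j=\{0\}$. Otherwise $B_j$ is nonzero somewhere on $\Phi_a$, by the choice of $\mathcal O$, and (5.1) applies. So (C1) holds.

For $G$ as in (C2), the matrix $G'=\Pi_jG\Pi_j$ is semidefinite and nonzero, and $\langle G',B_j\rangle$ is an $a$-support. If this support were bounded, an eigenvector of $G'$ with positive eigenvalue would lie in $N_j+E_j(a)$, which is impossible. So (C2) holds.

Restrict $a$ to a ball $\mathcal A_0\subset\mathcal A$ on which all $\dim E_j(a)$ are constant, and put
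$$J=\{j:E_j(a)\ne0,\ r_j\ge1\}.$$
The space $C_j^\perp$ is spanned by the matrices $\operatorname{sym}(vw^\top)$ with $v\in N_j+E_j(a)$. Lemma 4.2 therefore gives an unbounded $a$-support $f_a$ such that, modulo bounded functionals,
$$f_a\in\operatorname{span}\{w^\top B_jv:j\in J,\ v\in E_j(a),\ w\in R_j\}.\tag{5.2}$$
After shrinking $\mathcal A_0$, we take $f_a$ analytic in $a$. Lemma 5.1 gives $n_j\ge p$ for $j\in J$.

We claim that
$$\sum_{j\in J}(n_j+r_j-p)\ge p.\tag{5.3}$$
The claim implies (4.4) with $\kappa=p$. By (4.2), the space $N_j\oplus E_j$ of level $i$ is contained in the space $N_j$ of level $i+1$, so $d_j(i+1)\le r_j(i)$. The theorem then follows from Lemma 4.3.

Suppose that (5.3) fails. Then $r:=\sum_{j\in J}r_j\le p-1$.

**Step 3: the spaces $E_j(a)$ are lines.** Lemma 4.1 and (5.2) give $\sum_{j\in J}n_jr_j\ge p^*>2p-2$. If $n_j\ge2p-2$ for some $j\in J$, then the failure of (5.3) forces $J=\{j\}$, $r_j=1$ and $n_j=2p-2$, contrary to this inequality. Hence
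$$p\le n_j\le2p-3\qquad\forall j\in J.$$
Since $J\neq\emptyset$, we have $p\ge3$. Lemma 5.1 with $k=2$ gives $\dim E_j(a)=1$ for $j\in J$.

Shrinking $\mathcal A_0$ again, we find analytic maps $v_j(a)$ and $w_j(a)\in R_j$ such that $E_j(a)=\mathbb Rv_j(a)$ and $f_a-\sum_{j\in J}w_j(a)^\top B_jv_j(a)$ is bounded. The vector $w(a)=(w_j(a))_{j\in J}$ is nonzero, because $f_a$ is unbounded. Choose a vector $\zeta(t)$ of the analytic basis of $\Lambda(t)$ for which
$$\psi(a,t):=f_a(\zeta(t))=\sum_{j\in J}w_j(a)^\top B_j(\zeta(t))v_j(a)\tag{5.4}$$
is not identically zero. This function satisfies (4.3).

**Step 4: restriction to a hyperplane.** Choose $a_0\in\mathcal A_0$ with two properties:

1. $\psi$ is not identically zero on $\mathcal A_0\times\mathcal O_{a_0}$.
2. For each $j\in J$, the range of the linear map $L_j:b\mapsto\partial_bv_j(a_0)$ is not contained in $E_j(a_0)$.

As $a$ runs over an open set, the sets $\mathcal O_a$ cover an open subset of $\mathcal O$. So the first property holds on a nonempty open set. If the second failed for some $j$ throughout a ball, the line $E_j(a)$ would be constant there. Its elements would then vanish on an open subset of $\mathcal O$, which is impossible. Hence the second property holds on a dense open set, and $a_0$ exists.

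Let $t\in\mathcal O_{a_0}$ and $z\in\operatorname{span}\Phi(t)$. The map $a\mapsto B_j(z)v_j(a)$ vanishes on $\mathcal A_0\cap t^\perp$, and $b-(b^\top t)e\in t^\perp$. Therefore
$$B_j(z)L_jb=(b^\top t)B_j(z)L_je\qquad\forall b\in\mathbb R^p.\tag{5.5}$$

The restriction of $E_j$ to $\mathcal O_{a_0}$ is $E_j/E_j(a_0)$, which has dimension at most $2p-4$. Take a ball $\mathcal A_1\subset\mathcal A_0$ such that, for $a\in\mathcal A_1$ and $j\in J$:

- $a^\top t$ changes sign on $\mathcal O_{a_0}$;
- $L_ja\notin E_j(a_0)$;
- the elements of $E_j/E_j(a_0)$ that vanish on $\mathcal O_{a_0}\cap\mathcal O_a$ form a space whose dimension does not depend on $a$.

By Lemma 5.1 with $d=p-2$ and $k=2$, this last space has dimension at most one. It contains the class of $v_j(a)$ and, by (5.5), the nonzero class of $L_ja$. Thus $v_j(a)-\gamma_j(a)L_ja\in E_j(a_0)$ for some scalar $\gamma_j(a)$.

For $t\in\mathcal O_{a_0}$, let $h_j(t)$ be the orthogonal projection of $B_j(\zeta(t))L_je$ onto $R_j$. Put $h=(h_j)_{j\in J}$ and $u(a)=(\gamma_j(a)w_j(a))_{j\in J}$. From (5.4) and (5.5),
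$$\psi(a,t)=(a^\top t)\langle u(a),h(t)\rangle\qquad(a\in\mathcal A_1,\ t\in\mathcal O_{a_0}).\tag{5.6}$$

**Step 5: the contradiction.** Let $\mathcal W$ be the space of analytic functions $\langle u,h(\cdot)\rangle$ on $\mathcal O_{a_0}$, where $u\in\bigoplus_{j\in J}R_j$. Differentiating (5.4) at $a_0$ and using (4.3), we get
$$0=\partial_e\psi(a_0,t)=\langle w(a_0),h(t)\rangle\qquad\forall t\in\mathcal O_{a_0}.$$
Since $w(a_0)\ne0$, it follows that $\dim\mathcal W\le r-1\le p-2$.

On the other hand, $\psi$ is locally divisible by $(a^\top t)^2$. By (5.6), the function $\langle u(a),h(\cdot)\rangle$ vanishes on $\mathcal O_{a_0}\cap\mathcal O_a$. By property 1 and analyticity, it is nonzero for all $a$ in some nonempty open subset of $\mathcal A_1$. Lemma 5.1 with $d=p-2$ and $k=1$ gives $\dim\mathcal W\ge p-1$. This contradiction proves (5.3) and the theorem. □

## 6. Comparison of the Dual Formulations

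The construction and the lower bounds show that, in terms of blocks of order $p+1$, the recursive constraint of (**FDP**) costs exactly as much as the separate constraints of (**DP**) and (**EDP**).

**Corollary 6.1.** *Let $\mathcal S$ be any of the cones $\mathcal D_m$, $\mathcal E_m$, $\mathcal F_m$.*

1. *Among the descriptions of $\mathcal S$ by completely positive blocks of order at most $p+1$, the least number of blocks of order $p+1$ is exactly $mp$.*
2. *Let $p<q\le2p$. Among the descriptions of $\mathcal S$ by completely positive blocks of order at most $q$, the least number of blocks of order greater than $p$ lies between $mp/(3(q-p))$ and $m\lceil p/(q-p)\rceil$.*
3. *The cone $\mathrm{FR}_2(\mathcal{COP}^p)$ has a description by semidefinite blocks of prescribed orders $q_1,\dots,q_N$ and finitely many copies of $\mathcal{CP}^p$ if and only if $\sum_j(q_j-p)_+\ge p$.*
4. *For $\mathcal D_m$ and $\mathcal F_m$, the bound of Theorem 4.4 is attained by $m$ copies of $\mathrm{FR}_2(\mathcal{COP}^p)$ together with copies of $\mathcal{CP}^p$.*

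*Proof.* For $\mathcal F_m$ and $\mathcal D_m=(\mathcal F_1)^m$, the upper bounds follow from Theorem 3.3 with the amplifiers listed in Section 3. For item 4, note that $\mathcal F_1$ is semialgebraic and has dimension $2p^*$.

The cone $\mathcal E_1$ coincides with the cone defined by (3.3), for any grouping of the columns. One inclusion follows by taking principal submatrices. For the other, multiply the last $n_s$ rows and columns of the $s$-th block by $g$, pad it with zeros to order $2p$, and average over $s\in[g]$.

The lower bounds in items 1 and 3 follow from Theorem 5.2. For item 2, apply Theorem 4.4 and the estimate
$$q(q+1)/2-p^*=(q-p)(q+p+1)/2\le3(q-p)p^*/p.\qquad□$$

The polynomial multiplier cone of [9, Section 6] is $\mathcal F_m$ with its components in reverse order, so these results apply to it as well.

The next example shows that Theorem 5.2 fails for completely positive blocks of unrestricted order.

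**Example 6.2.** For $p=24$, we construct an amplifier from a single block $\mathcal{CP}^{47}$. By Theorem 3.3, the cone $\mathcal F_m$ then has a completely positive description with $\sum_j(q_j-p)_+=23m<mp$.

Take the bipartite graph on the eight vertices $u,u',x_b,y_b$ ($b\in[3]$) with nine edges, divided into three classes: the edges $ux_b$, the edges $x_by_b$, and the edges $y_bu'$. Use the vertices as coordinates on $\mathbb R^8$, and let $\chi_\epsilon$ be the indicator vector of an edge $\epsilon$. Put $\phi_1=u$, $\phi_2=\sum_bx_b-u$ and $\phi_3=u'$. Then $\phi_c(\chi_\epsilon)$ equals $1$ if $\epsilon$ has class $c$, and $0$ otherwise.

Call $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\mathbb R^8_+\times(\mathbb R^{13}_+)^3$ *admissible* if $\xi_0=\mu\chi_\epsilon$ with $\mu\ge0$, and $\mu\xi_c=0$ for the class $c$ of $\epsilon$. The matrices $\xi\xi^\top$ with admissible $\xi$ generate a linear section of $\mathcal{CP}^{47}$. Indeed, as in [1], one linear equation forces a nonnegative quadratic form to vanish on all generators. Apply this first to the products of distinct nonadjacent coordinates of $\xi_0$ and to $(u+\sum_by_b-\sum_bx_b-u')^2$. Then apply it to the forms $\phi_c(\xi_0)\,e^\top\xi_c$, which are nonnegative on the remaining vectors.

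Choose linear maps $\Theta_c:\mathbb R^{13}\to\mathbb R^{24}$, $c\in[3]$, with kernel $\mathbb Re$ and pairwise complementary ranges. Each $\Theta_c$ maps $\mathbb R^{13}_+$ onto its whole range. Put $\tau(\xi)=\sum_c\Theta_c\xi_c$. The kernel of this map on $\mathbb R^{39}$ has dimension $15$ and contains a positive vector, so it has a basis of nonnegative vectors. Let a linear map $\rho:\mathbb R^{39}\to\mathbb R^{15}$ send this basis to the standard one, and put
$$\lambda(\xi)=(\rho(\xi_1,\xi_2,\xi_3),\ \mu e_\epsilon)\in\mathbb R^{15}\times\mathbb R^9.$$

The edges outside any one class form a forest, so their indicator vectors are linearly independent. Hence, on the admissible vectors with $\xi_c\neq0$, the vector $\mu e_\epsilon$ is a linear function of $\xi_0$. It follows that $(\tau\tau^\top,\tau\lambda^\top)$ is a linear function of $\xi\xi^\top$ for admissible $\xi$. Let $\mathcal R_0$ be the image of the section under this map. For $(Q,Z)\in\mathcal R_0$, the columns of $Z$ lie in the range of $Q$.

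For $t\in T$, the convex set $\{\lambda:(tt^\top,t\lambda^\top)\in\mathcal R_0\}$ contains a half-line in each positive coordinate direction:

- For the first $15$ directions, take $\xi_0=0$ and add multiples of the kernel basis vectors to a nonnegative preimage of $t$.
- For an edge of class $c$, represent $t$ with $\xi_c=0$ and let $\mu$ grow.

The starting points can be chosen linearly in $t$, so they are bounded on $T$. Averaging the half-lines shows that the set contains $\beta e+\mathbb R^{24}_+$ for a constant $\beta$ independent of $t$. Therefore $\{(Q,Z-\beta Qee^\top):(Q,Z)\in\mathcal R_0\}$ is an amplifier.

**Remark 6.3.** Blocks of order greater than $p$ are needed to describe the cones, but not to obtain the optimal value. Let $\mathcal L=\{A_0,\dots,A_n\}^\perp$. Maximize $-\Gamma(\mathbf H)\bullet A_0$ over $\mathbf H\in\mathcal N$, subject to $\Gamma(\mathbf H)\bullet A_s=c_s$ for $s\in[n]$ and $\Sigma(\mathbf H)\le_{cp}U$, where $U$ is the output of a chain in $\mathcal L$. Weak duality follows from (3.1). By Lemma 3.1 applied to $Y_{m+1}$, this problem attains every objective value attained in (**FDP**). It is thus a strong dual with blocks $\mathcal{CP}^p$ only. For second-order cone problems, a strong dual that uses only Lorentz cones was given by Hu [18].

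## 7. Conclusions

The cones of all three strong duals in [9] have explicit completely positive descriptions of polynomial size. Their blocks can be reduced to order $p+1$, and then exactly $mp$ blocks of that order are required. Semidefinite blocks of any order cannot bring $\sum_j(q_j-p)_+$ below $mp$, whereas larger completely positive blocks can. For completely positive blocks of order at most $q$, with $p+1<q\le2p$, we have determined the least number of blocks of order greater than $p$ only up to a constant factor. We have not tried to minimize the number of blocks of order $p$.
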